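\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptionA}{Assumption}
\renewcommand{\theassumptionA}{A\arabic{assumptionA}}
\newtheorem{assumptionB}{Assumption}
\renewcommand{\theassumptionB}{B\arabic{assumptionB}}
\newtheorem{conditionC}{Condition}
\renewcommand{\theconditionC}{D\arabic{conditionC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Random Must the Reference Survey Be?\\
Minimax Rates and Root-$n$ Inference with Nonprobability Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

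\begin{document}
\maketitle

\begin{abstract}
Deep learning of the sampling score of a nonprobability sample has been justified by assuming uniform convergence under the reference design. We determine what that design must provide. A design of size $n$ has order $k$ if its Horvitz--Thompson estimators obey the moment bounds of independent sampling up to order $k$. Let the logit score be a composition of $t$-variate functions of smoothness $\gamma\ge1$ in $r$ covariates, with $r$ a multiple of $t$. For large populations, the reference sample contributes
\[
\max\Big\{n^{-\frac{\gamma}{2\gamma+t}},\
\big(nk^{r/t-1}\big)^{-\frac{\gamma}{2\gamma+t+(r-t)/\gamma}}\Big\}
\]
to the minimax error, up to logarithmic factors, for every $k\ge\log n$. The dimension-free rate therefore sets in at order $n^{t/\{\gamma(2\gamma+t)\}}$, the $\gamma$th root of the effective number of parameters. At order two, the order given by the usual conditions on joint inclusion probabilities, the curse of dimensionality returns in full for every estimator. The population mean escapes this obstruction. For $\gamma>t/2$ we construct an estimator that is root-$n$ consistent under every design of order two, with no model for the bounded outcome. It yields valid confidence intervals under the usual central limit conditions for a single survey variable.
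\end{abstract}

\section*{R\'esum\'e}
Nous d\'eterminons la vitesse minimax d'estimation d'un score d'\'echantillonnage compositionnel en fonction du nombre de moments que contr\^ole le plan de r\'ef\'erence. Avec deux moments, le fl\'eau de la dimension est in\'evitable; il dispara\^it \`a un ordre critique que nous calculons. Sous une condition de r\'egularit\'e sur le score, deux moments suffisent pourtant pour estimer la moyenne de la population \`a la vitesse param\'etrique, sans mod\`ele pour la variable d'int\'er\^et.

\section{Introduction}\label{sec:intro}

A nonprobability sample records the study variable, but its participation probabilities are unknown. Chen, Li and Wu \cite{CLW} estimate them by a pseudo-likelihood in which a reference probability sample stands in for the population. Dai, Luo, Lou, Wang and Lu \cite{Dai} maximize that criterion over deep neural networks (DNNs). For the composite H\"older classes of Schmidt-Hieber \cite{SH}, they obtain a rate governed by the intrinsic dimension, and the same nonparametric rate for the population mean. Their proof strengthens the customary root-$n$ consistency of a single Horvitz--Thompson estimator (their Condition 4) to root-$n$ consistency uniformly over the networks (their Condition 8). The analyst does not choose the reference design and seldom knows it in full. It therefore matters which properties of the design are responsible for these conclusions.

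Earlier work on uniform convergence in surveys follows three routes. The first uses designs that are close to independent sampling, such as Poisson and rejective designs \cite{BCC}, or designs with sub-Gaussian Horvitz--Thompson processes \cite{Fit}. Chaining then works much as it does for independent data.

The second route restricts inclusion probabilities of low order, as in Breidt and Opsomer \cite{BO}. Boistard, Lopuha\"a and Ruiz-Gazen \cite{BLR} obtain functional limit theorems for the distribution function from conditions up to order four. Their index class is one-dimensional.

The third route, due to Han and Wellner \cite{HW}, treats general classes by a multiplier inequality. It needs independence between the sampling indicators and the variables being averaged, and a recent comment \cite{Com} gives counterexamples in which the design depends on related auxiliary variables. None of these results says what the best estimator can achieve under given information about the design.

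We answer that question for composite classes, in three parts. First, we find the minimax rate for the sampling score as a function of the number $k$ of moments that the design controls, for every smoothness $\gamma\ge1$ (Theorem~\ref{thm:k}). Second, we show that for $k=2$ the rate is that of an unstructured function of all the covariates (Theorem~\ref{thm:two}). Such a loss was known for wavelet estimators \cite[Section 5]{SH}; here it applies to all estimators. Third, we show that $k=2$ nevertheless suffices for root-$n$ estimation of the mean (Theorem~\ref{thm:mean}).

Several ideas come from elsewhere. How much independence a given task needs is a classical question for Boolean functions \cite{BGP}. Our maximal inequality is the Hadamard power argument of Lata{\l}a and Nayar \cite{LN}. What we add is an approximation of deep compositions by classes whose tensor powers span small spaces. That an imputation whose residuals are orthogonal to a class of weights transfers to a new population is the principle of Kim et al.\ \cite{Kim}. Root-$n$ inference with only one structured nuisance function was obtained for independent observations by Wang and Shah \cite{WS} and by Gu et al.\ \cite{Gu}. Their corrections are fitted to the observations at which they are evaluated. Ours must be computed without looking at the reference sample, and we obtain it by defensive forecasting \cite{VTS}.

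Section~\ref{sec:setup} describes the samples and defines the order of a design. Section~\ref{sec:method} gives the estimators and the theorems, and Section~\ref{sec:disc} discusses their scope. Conditions and proofs are in the Appendix.

\section{Basic set-up}\label{sec:setup}

\subsection{Nonprobability sample and probability sample}

The population has known size $N$ and values $x_i\in[0,1]^r$, $y_i\in[-1,1]$. These values are fixed and arbitrary, except in Theorem~\ref{thm:mean}. For $u\in\R^N$ write $P_Nu=N^{-1}\sum_iu_i$ and $\|u\|_N^2=P_Nu^2$. A function of $x$ is identified with its vector of population values. The target is $\mu_y=P_Ny$.

Units enter the nonprobability sample $S_A$ independently, with probabilities given by
\begin{equation}\label{eq:model}
\log\frac{\pi_i^A}{1-\pi_i^A}=\log\rho+g_0(x_i),\qquad \rho=n_A/N\in(0,1].
\end{equation}
Here $g_0$ is bounded and unknown, and $n_A\ge1$ is a known nominal size, so that $\E|S_A|\asymp n_A$. The offset accommodates small sampling fractions; $\rho=1$ gives the model of \cite{Dai}.

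The reference sample $S_B$ has nominal size $n=n_B$, inclusion probabilities $\pi_i^B>0$ and weights $d_i^B=1/\pi_i^B$. The analyst receives the unlabelled lists $\{(x_i,y_i):i\in S_A\}$ and $\{(x_i,d_i^B):i\in S_B\}$. Put
\[
\mathbb Au=\frac1{n_A}\sum_{i\in S_A}u_i,\qquad
\mathbb Bu=\frac1N\sum_{i\in S_B}d_i^Bu_i,\qquad
\xi(u)=\mathbb Bu-P_Nu .
\]

\subsection{The order of a reference design}

Fix a constant $\Lambda$ and an even integer $k\ge2$, which may grow with $n$. The design has \emph{order $k$} if
\begin{equation}\label{eq:order}
\|\xi(u)\|_{L^j}\le\Lambda\Big\{\sqrt{j/n}\,\|u\|_N+(j/n)\|u\|_\infty\Big\}
\quad\text{for all }u\in\R^N\text{ and all even }j\in[2,k].
\end{equation}
This is the moment form of Bernstein's inequality, for one variable at a time. Poisson sampling with $\pi_i^B\gtrsim n/N$ has every order. The standard conditions $\pi_i^B\gtrsim n/N$ and $|\pi_{ii'}^B-\pi_i^B\pi_{i'}^B|\lesssim n/N^2$ for $i\ne i'$ \cite{BO,BLR} give order two, by the Horvitz--Thompson variance formula. Like a stratified design, a design of order $k$ may depend on the population.

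\section{Methodology and asymptotic property}\label{sec:method}

\subsection{Estimation of propensity scores}\label{sec:score}

Let $\mathcal C_t^\gamma(M)$ be the H\"older ball on $\R^t$. Its members have derivatives of all orders below $\gamma$ bounded by $M$, and those of order $\lceil\gamma\rceil-1$ are H\"older continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $M$. As in \cite{SH,Dai}, $g_0$ belongs to the class $\cH$ of compositions $f_q\circ\dots\circ f_0:[0,1]^r\to\R$ of fixed depth and widths. Each coordinate of $f_i$ depends on an unknown set of $t_i$ arguments and lies in $\mathcal C_{t_i}^{\gamma_i}(M)$. Defining the components on cubes instead would only change $M$. We suppose that $\gamma_i\ge\gamma\ge1$ and $t_i/\gamma_i\le p$ for all $i$, where
\[
p=t/\gamma,\qquad 1\le t\le r .
\]
All components are Lipschitz, so the entropy bound for H\"older balls \cite[Theorem 2.7.1]{VW} gives
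\begin{equation}\label{eq:entropy}
\log\mathcal N(\epsilon,\cH,\|\cdot\|_\infty)\le C\epsilon^{-p},\qquad 0<\epsilon\le1 .
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on the class and on $\Lambda$.

Up to scaling and a term free of $g$, the pseudo-log-likelihood of \cite{CLW} is
\[
\ell^*(g)=\mathbb Ag-\mathbb B\,b(g),\qquad b(z)=\rho^{-1}\log(1+\rho e^z).
\]
Note that $\pi_i^A=\rho\,b'\{g_0(x_i)\}$. On bounded intervals, $b$ and each of its derivatives are bounded, and $b'$ and $b''$ are bounded away from zero, uniformly in $\rho$.

We keep this criterion and change the sieve. For a function $f$ let $f^{\otimes j}(z_1,\dots,z_j)=f(z_1)\cdots f(z_j)$. For $\tau\ge0$ and $w\ge1$, say that a class $T$ has \emph{type $(\tau,w)$} if
\begin{equation}\label{eq:type}
\dim\operatorname{span}\{f^{\otimes j}:f\in T\}\le e^\tau w^j\qquad\text{for all }j\ge1 .
\end{equation}
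A design of order $k\ge\tau$ will treat such a class as if it had at most $kw$ parameters.

Partition $[0,1]^r$ into $J$ cubes. On each cube $Q$ take a class $T_Q$ of small type that approximates $b(\cH)$ uniformly; Lemma~\ref{lem:approx} constructs one. For each $g$ in a minimal $n_A^{-1/(2+p)}$-net of $\cH$ with centres in $\cH$, choose an approximant $f_Q\in T_Q$ of $b(g)$ on each cube, and form the function equal to $b^{-1}(f_Q)$ on $Q$. Let $\cG$ be the finite set of these functions, and define
\begin{equation}\label{eq:ghat}
\hat g\in\arg\max_{g\in\cG}\ell^*(g).
\end{equation}
Write $\tilde g\in\cH$ for the net element from which $\hat g$ was built.

\subsection{Augmented estimation of the population mean}\label{sec:mean}

Let $p<2$, $\alpha=1/\log(n_A\wedge n)$ and $\zeta=\alpha^{4/(2-p)}$. Assign each unit of $S_A$ independently to a training set $S_1$ with probability $\alpha$, and let $S_2=S_A\setminus S_1$. Order $S_1$ at random. On its first half, fit any working regression $\hat m$ with values in $[-1,1]$. Denote the second half by $(X_s,Y_s)$, $s=1,\dots,n_1$. We use it to make the residuals nearly orthogonal to the small members of
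\[
\mathcal W=\{e^{-g}-e^{-g'}:g,g'\in\cH\},
\]
which contains every possible error in the rescaled weights $\rho/\pi^A$.

For each $l\ge0$ with $\zeta_l:=2^{-l}\zeta\ge n_1^{-1/p}$, let $\mathcal W_l\subset\mathcal W$ be a minimal $\zeta_l$-net in the supremum norm. Put $\mathcal D_0=\mathcal W_0$ and, for $l\ge1$,
\[
\mathcal D_l=\{f-f':f\in\mathcal W_l,\ f'\in\mathcal W_{l-1},\ \|f-f'\|_\infty\le3\zeta_l\}.
\]
Let $\mathcal D$ be the disjoint union of these sets. To each $h\in\mathcal D_l$, and to one extra index $*$, attach
\[
\omega_h=\frac{2^{-l-2}}{|\mathcal D_l|},\qquad
\lambda_h=\frac{\zeta_l^{-1-p/2}}{12e^M\sqrt{n_1}},\qquad
\omega_*=\frac12,\qquad \lambda_*=\frac1{8\sqrt{n_1}} .
\]

\begin{center}
\begin{tabular}{@{}rl@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Algorithm 1: Correction of the working regression}}\\
\midrule
1 & Set $W_0(h)=\omega_h$ for $h\in\mathcal D\cup\{*\}$.\\
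2 & For $s=1,\dots,n_1$:\\
3 & \quad $v_s=\hat m+\sum_{h\in\mathcal D}\lambda_hW_{s-1}(h)\,h\big/\{\lambda_*W_{s-1}(*)\}$, and $a_s=(-1)\vee(v_s\wedge1)$;\\
4 & \quad $Z_s(h)=\lambda_h\,h(X_s)\{Y_s-a_s(X_s)\}$, where the index $*$ uses the function $\hat m-a_s$;\\
5 & \quad $W_s(h)=W_{s-1}(h)\{1+Z_s(h)\}$.\\
\multicolumn{2}{@{}l}{\textbf{Output:} $\hat a=n_1^{-1}\sum_sa_s$. (If $n_1<\zeta^{-2-p}$, output $\hat a=0$.)}\\
\bottomrule
\end{tabular}
\end{center}

A unit outside $S_1$ enters $S_2$ with conditional probability $\tilde\pi_i=(1-\alpha)\pi_i^A/(1-\alpha\pi_i^A)$. Let $\hat\pi_i$ be this expression with $g_0$ replaced by $\tilde g$, computed from the sieve of Theorem~\ref{thm:two}. With $e_i=y_i-\hat a(x_i)$, the estimator is
\begin{equation}\label{eq:muhat}
\hat\mu=\frac1N\sum_{i\in S_B}d_i^B\hat a(x_i)+\frac1N\sum_{i\in S_1}e_i+\frac1N\sum_{i\in S_2}\frac{e_i}{\hat\pi_i}.
\end{equation}
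The first sum involves a single function, chosen without reference to $S_B$.

\subsection{Asymptotic property}

Define the minimax error
\[
\mathfrak R_k=\inf_{\hat g}\ \sup\ \big(\E\|\hat g-g_0\|_N^2\big)^{1/2}.
\]
The infimum is over all estimators. The supremum is over populations of size $N$, functions $g_0\in\cH$ and designs of order $k$. Put
\[
r_*=t+\frac{r-t}{\gamma},\qquad
k_*=n^{\frac{t}{\gamma(2\gamma+t)}},\qquad
\epsilon_{n,k}=\big\{n\,(k\wedge k_*)^{r/t-1}\big\}^{-\frac{\gamma}{2\gamma+r_*}} .
\]
For $k\ge k_*$ one has $\epsilon_{n,k}=n^{-\gamma/(2\gamma+t)}$, the rate for independent data. In the lower bounds, $\Lambda$ is at least an absolute constant.

\begin{theorem}[Minimax rate at order $k$]\label{thm:k}
Suppose that Assumptions \ref{A1} and \ref{B1} hold.

(a) For all large $n$, and all $N$, $n_A$ and even $k\ge2$, an estimator of the form \eqref{eq:ghat} gives
\[
\mathfrak R_k\le C\big\{n_A^{-\gamma/(2\gamma+t)}+n^{C/k}(\log n)^C\epsilon_{n,k}\big\}.
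\]

(b) Suppose also that Assumption \ref{B2} holds, that $n_A,n\to\infty$, and that $N\ge(n_A+n)\,n\,(k\wedge k_*)^{r/t-1}$. Then, for every sequence of even $k\ge2$, eventually
\[
\mathfrak R_k\ge c\big\{n_A^{-\gamma/(2\gamma+t)}+\epsilon_{n,k}\big\}.
\]
\end{theorem}

\begin{theorem}[Minimax rate at order two]\label{thm:two}
Under Assumptions \ref{A1} and \ref{B1}, for all large $n$ and all $N$ and $n_A$, an estimator of the form \eqref{eq:ghat} gives
\[
\mathfrak R_2\le C\big\{n_A^{-\gamma/(2\gamma+t)}+n^{-\gamma/(2\gamma+r)}\big\}.
\]
If also Assumption \ref{B3} holds, $n\to\infty$ and $N\ge(n_A+n)n$, then eventually $\mathfrak R_2\ge c\,n^{-\gamma/(2\gamma+r)}$.
\end{theorem}

In both lower bounds an error of the stated size occurs with probability at least $1/3$. The designs used have $\pi_i^B=n/N$ and $\pi_{ii'}^B=(n/N)^2$ exactly, as under Bernoulli sampling. Releasing the joint inclusion probabilities would therefore not help.

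The two bounds of Theorem~\ref{thm:k} agree up to logarithms for all $k\ge\log n$. Thus, when $r>t$ and $n_A\ge n$, order $k_*$ is necessary and sufficient, up to logarithms, for the dimension-free rate. A union bound over a net would call for order $n^{t/(2\gamma+t)}=k_*^\gamma$. Table~\ref{tab:rates} shows an example.

\begin{table}[h]
\centering
\caption{Minimax rates, up to logarithms, for $\gamma=2$, $t=1$, $r=9$ and $n_A\ge n$}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Order of the design & $2$ & $\log n$ & $n^\theta$, $0<\theta<1/10$ & $\ge n^{1/10}$\\
\midrule
Error in the logit score & $n^{-2/13}$ & $n^{-2/9}$ & $n^{-(2+16\theta)/9}$ & $n^{-2/5}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Root-$n$ inference at order two]\label{thm:mean}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{B1} hold with $\gamma>t/2$, that the design has order two, and that $n_A,n\to\infty$.

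(a) We have
\begin{equation}\label{eq:expansion}
\hat\mu-\mu_y=\xi(\hat a)+\frac1N\sum_{i\notin S_1}\Big\{\frac{I(i\in S_2)}{\tilde\pi_i}-1\Big\}e_i+o_p(n_A^{-1/2})
=O_p(n_A^{-1/2}+n^{-1/2}).
\end{equation}

(b) Let $v$ be the variance of the sum of the two leading terms, given the population and the ordered training set. If Condition \ref{D1} holds and $(n_A\wedge n)v$ is bounded away from zero in probability, then
\[
\frac{\hat\mu-\mu_y}{\sqrt{\hat v}}\xrightarrow{d}N(0,1),\qquad
\hat v=\hat v_B(\hat a)+\frac1{N^2}\sum_{i\in S_2}\frac{1-\hat\pi_i}{\hat\pi_i^2}\,e_i^2 .
\]

(c) If $\hat m$ is $L^2$-consistent for $m_0(x)=\E(y\mid x)$, at any rate, then $\hat\mu$ differs by $o_p(n_A^{-1/2}+n^{-1/2})$ from the oracle estimator $\mathbb Bm_0+N^{-1}\sum_{i\in S_A}\{y_i-m_0(x_i)\}/\pi_i^A$.
\end{theorem}

Parts (a) and (b) place no restriction on $m_0$, on the covariate distribution, or on the relative growth of $n_A$, $n$ and $N$.

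\section{Concluding remarks and discussion}\label{sec:disc}

The sampling score and the mean make very different demands on a reference survey. Dimension-free learning of the score requires a polynomially growing number of moments. The mean requires two, because the bias can be removed using the nonprobability sample alone, provided that the estimated score is only slowly consistent.

The lower bounds describe what conditions on a design can guarantee. They do not say that familiar designs behave badly. They also use large populations, in which the two samples hardly overlap; they make no claim when both sampling fractions stay positive, as in Condition 1 of \cite{Dai}. The upper bounds and Theorem~\ref{thm:mean} cover both regimes.

Three questions remain. For fixed $k\ge4$ and $\gamma>1$, we determine the exponent only to within $O(1/k)$. When $\gamma=1$ there is no such gap, since $r_*=r$ and Theorem~\ref{thm:two} covers $k\le\log n$. Theorem~\ref{thm:mean} requires $g_0\in\cH$ and does not treat a misspecified score. Finally, our estimators search finite nets, and we do not know whether gradient training attains the same rates.

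\appendix
\renewcommand{\thesubsection}{\thesection\arabic{subsection}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

We list the conditions, prove five lemmas, and then deduce the theorems.

\subsection{Regularity conditions}

\begin{assumptionA}\label{A1}
Given the population, the participation indicators are independent, follow \eqref{eq:model}, and are independent of $S_B$.
\end{assumptionA}

\begin{assumptionA}\label{A2}
The pairs $(x_i,y_i)$ are independent draws from a law $P$ on $[0,1]^r\times[-1,1]$, which may vary with $N$. The design is a measurable function of the population.
\end{assumptionA}

\begin{assumptionB}\label{B1}
We have $g_0\in\cH$, with $\gamma_i\ge\gamma\ge1$ and $t_i/\gamma_i\le t/\gamma$ for all $i$, where $t\in\{1,\dots,r\}$.
\end{assumptionB}

\begin{assumptionB}\label{B2}
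The ratio $d=r/t$ is an integer. Write $x=(x_{(1)},\dots,x_{(d)})$ in blocks of $t$ coordinates, and let $\mathbf e$ be the first coordinate vector. For some $M_0>0$, the class $\cH$ contains all functions
\begin{equation}\label{eq:sub}
x\mapsto h\Big(x_{(1)}+\mathbf e\sum_{l=2}^dh_l(x_{(l)})\Big),\qquad h,h_2,\dots,h_d\in\mathcal C_t^\gamma(M_0).
\end{equation}
\end{assumptionB}

\begin{assumptionB}\label{B3}
We have $r\ge2$, and for some $M_0>0$ the class $\cH$ contains all functions $h(\theta^\top x)$ with $\theta\in[0,1]^r$ and $h\in\mathcal C_1^\gamma(M_0)$.
\end{assumptionB}

\begin{conditionC}\label{D1}
Along every sequence of populations and vectors $u$ with $\|u\|_\infty\le1$, the bounded Lipschitz distance between the design law of $\sqrt n\,\xi(u)$ and $N\{0,n\Var\xi(u)\}$ tends to zero. Moreover, the survey supplies a variance estimator with $n\{\hat v_B(u)-\Var\xi(u)\}\to0$ in design probability.
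\end{conditionC}

Assumptions \ref{B2} and \ref{B3} are used only for lower bounds. For large enough $M$ and widths, \ref{B1} and \ref{B2} hold for the three-layer class with $(t_i)=(t,d,t)$ and $(\gamma_i)=(\gamma,d\gamma,\gamma)$. When $t=1$, this class contains additive models with an unknown link \cite{HM} and also satisfies \ref{B3}. When $t\ge2$ divides $r$, all three assumptions hold for a sufficiently large architecture in which every layer has parameters $(t,\gamma)$. Condition \ref{D1} concerns one variable at a time.

\subsection{Lemma 1 and proof}

For classes of functions, $T_1+T_2$ and $T_1T_2$ denote the sets of pointwise sums and products.

\begin{lemma}\label{lem:type}
(i) A linear space of dimension $D\ge1$ has type $(0,D)$, and type $(\tau,1+D/\tau)$ for every $\tau>0$.

(ii) A union of $A$ classes of type $(\tau,w)$ has type $(\tau+\log A,w)$.

(iii) If $T_i$ has type $(\tau_i,w_i)$ for $i=1,2$, then $T_1+T_2$ has type $(\tau_1+\tau_2,w_1+w_2)$, and $T_1T_2$ has type $(\tau_1+\tau_2,w_1w_2)$.

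(iv) If $T$ is finite and has type $(\tau,w)$, then for every design, every even $k\ge2$ and every $\phi:T\to(0,\infty)$,
\[
\Big\|\max_{f\in T}\frac{|\xi(f)|}{\phi(f)}\Big\|_{L^k}
\le e^{\tau/k}\sqrt w\,\max_{f\in T}\frac{\|\xi(f)\|_{L^k}}{\phi(f)} .
\]
\end{lemma}

\begin{proof}
Let $H_T(j)$ be the dimension in \eqref{eq:type}, with $H_T(0)=1$.

(i) We have $H_T(j)\le\binom{D+j-1}{j}\le D^j$. Also $\binom{D+j-1}{j}z^j\le(1-z)^{-D}$ for $0<z<1$. At $z=\tau/(D+\tau)$ the right side is at most $e^\tau$.

(ii) Dimensions of spans are subadditive under unions.

(iii) The tensor $(f+g)^{\otimes j}$ is a linear combination of the symmetrizations of $f^{\otimes i}\otimes g^{\otimes(j-i)}$, $0\le i\le j$. Hence
\[
H_{T_1+T_2}(j)\le\sum_{i=0}^jH_{T_1}(i)H_{T_2}(j-i)\le e^{\tau_1+\tau_2}(w_1+w_2)^j .
\]
Since $(fg)^{\otimes j}=f^{\otimes j}g^{\otimes j}$, we also have $H_{T_1T_2}(j)\le H_{T_1}(j)H_{T_2}(j)$.

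(iv) We follow \cite[Proposition 6]{LN}. The variable $\xi(f)^{k/2}$ is linear in $f^{\otimes k/2}$. So the variables $Y_f=\{\xi(f)/\phi(f)\}^{k/2}$ span a subspace of $L^2$ of dimension $H\le e^\tau w^{k/2}$. If $U_1,\dots,U_H$ is an orthonormal basis, Cauchy--Schwarz gives $Y_f^2\le(\E Y_f^2)\sum_lU_l^2$ almost surely. Thus $\E\max_fY_f^2\le H\max_f\E Y_f^2$. Take $k$th roots.
\end{proof}

\subsection{Lemma 2 and proof}

The next lemma explains the $\gamma$th root in $k_*$. To approximate a composition within $\epsilon$, we need to enumerate its hidden layers only within $\epsilon^{1/\gamma}$. The remaining accuracy comes from sums and products of linear spaces.

\begin{lemma}\label{lem:approx}
Suppose that Assumption \ref{B1} holds. Let $0<\epsilon\le1/8$, $\delta=\epsilon^{1/\gamma}$ and $L=\log(1/\epsilon)$. Let $Q\subset[0,1]^r$ be a cube of side $\ell$ with $\kappa:=\ell^t\delta^{-p}\ge1$. There is a class $T_Q$ of type
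\[
\big(C\kappa L,\ L^C(\delta/\epsilon)^p\big)
\]
such that every $b\circ g$ with $g\in\cH$ is within $L^C\epsilon$ of a member of $T_Q$, uniformly on $Q$.
\end{lemma}

\begin{proof}
Append $b$, smoothly cut off outside $[-M,M]$, as a last univariate layer. A composition is then a network with a bounded number of nodes and of possible wirings. A non-input node $v$ has a component $h_v\in\mathcal C_{t_v}^{\gamma_v}(C)$ and the value $z_v(x)=h_v\{\mathbf z_v(x)\}$, where $\mathbf z_v$ lists the values of its parents. The input nodes carry the coordinates of $x$. Note that $\kappa\ge1$ means $\ell^\gamma\ge\delta$.

\emph{Step 1: piecewise polynomials.}
All node values are bounded and $C$-Lipschitz. Thus $\mathbf z_v(Q)$ lies in a cube $B_v$ of side $C\ell$, taken from a fixed list of at most $(C/\ell)^{t_v}\le e^{CL}$ cubes. For $0<\eta\le\delta$, divide $B_v$ into cells of side at most $\eta^{1/\gamma_v}$. Since $\ell\le1$, $\gamma_v\ge\gamma$ and $t_v/\gamma_v\le p$, the number of cells needed is at most
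\begin{equation}\label{eq:cells}
C\max\{1,(\ell^{\gamma_v}/\eta)^{t_v/\gamma_v}\}\le C(\ell^\gamma/\eta)^p=C\kappa(\delta/\eta)^p .
\end{equation}
For a multi-index $\beta$ with $|\beta|<\gamma$, the piecewise Taylor polynomial of $\partial^\beta h_v$ on these cells has error at most
\begin{equation}\label{eq:taylor}
C\eta^{1-|\beta|/\gamma_v}\le C\eta^{1-|\beta|/\gamma}.
\end{equation}

\emph{Step 2: coarse enumeration.}
Take $\eta=\delta$ and $\beta=0$, and round the Taylor coefficients to multiples of $\delta$. Group together the networks that have the same wiring, cubes $B_v$ and rounded coefficients. By \eqref{eq:cells} there are at most $e^{C\kappa L}$ groups. Fix a group and one network in it, marked by a superscript $0$. Every network in the group has $|h_v-h_v^0|\le C\delta$ on $B_v$. By induction over the layers, $|z_v-z_v^0|\le C\delta$ on $Q$. Put $u_v=(z_v-z_v^0)/\delta$.

\emph{Step 3: a property preserved by sums and products.}
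Say that a class has \emph{weight} $w\ge1$ if it has type $(\theta\kappa,(L/\theta)^Cw)$ for every $\theta\in(0,1]$. Lemma~\ref{lem:type} gives three rules, each at the cost of enlarging $C$. A linear space of dimension at most $C\kappa w$ has weight $w$. A product of two classes of weights $w_1,w_2$ has weight $w_1w_2$. A sum of at most $CL$ classes of weight $w$ has weight $w$. For the last two rules, divide $\theta$ equally among the factors or summands.

Let $I=\lceil\log_2(\delta/\epsilon)\rceil$, so that $I\le CL$ and $2^{-I}\asymp\epsilon/\delta$. Call a family of functions on $Q$ \emph{admissible} if there are classes $T_i$ of weight $2^{ip}$, $0\le i\le I$, such that each member can be written as
\[
\sum_{i=0}^I\varphi_i+R,\qquad \varphi_i\in T_i,\quad
\|\varphi_i\|_\infty\le L^C2^{-i},\quad \|R\|_\infty\le L^C2^{-I}.
\]
The sum of two admissible families is admissible. So is their product: take $\sum_{i'+i''=i}\varphi'_{i'}\varphi''_{i''}$ as the $i$th term, and put into $R$ the terms that have $i'+i''>I$ or involve a remainder. We use these two operations a bounded number of times, so the constants remain independent of $\epsilon$ and $\ell$.

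\emph{Step 4: induction over the nodes.}
We claim that, as the network ranges over the group, the functions $u_v$ form an admissible family. At an input node $u_v=0$. At any other node, let $\mathbf u_v=(\mathbf z_v-\mathbf z_v^0)/\delta$. Taylor's formula at $\mathbf z_v^0$ gives
\begin{equation}\label{eq:node}
u_v=F_0+\sum_{1\le|\beta|<\gamma}\frac{F_\beta\,\mathbf u_v^\beta}{\beta!}+O(\delta^{\gamma-1}),
\end{equation}
where
\[
F_0=\delta^{-1}(h_v-h_v^0)\circ\mathbf z_v^0,\qquad
F_\beta=\delta^{|\beta|-1}(\partial^\beta h_v)\circ\mathbf z_v^0 .
\]
The remainder is $O(\epsilon/\delta)=O(2^{-I})$. Each $F_\beta$, including $F_0$, is bounded by $C$.

Apply Step 1 with $\eta_i=2^{-i}\delta$, $0\le i\le I$. Because $\mathbf z_v^0$ and $B_v$ are fixed, this approximates $F_\beta$ from a fixed linear space of dimension at most $C\kappa2^{ip}$. By \eqref{eq:taylor} the error is at most
\[
C\delta^{|\beta|-1}\eta_i^{1-|\beta|/\gamma}=C2^{-i}(\delta^\gamma/\eta_i)^{|\beta|/\gamma}\le C2^{-i},
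\]
since $\eta_i\ge\epsilon/2=\delta^\gamma/2$. Taking successive differences of the approximants shows that the functions $F_\beta$ form an admissible family. The claim follows from \eqref{eq:node}, the induction hypothesis and Step 3.

At the output node, $b\circ g$ is therefore within $L^C\epsilon$ of the class $z_v^0+\delta\sum_iT_i$. This class has weight $2^{Ip}$, and hence type $(\kappa,L^C(\delta/\epsilon)^p)$. Let $T_Q$ be the union of these classes over the groups, and apply Lemma~\ref{lem:type}(ii).
\end{proof}

\subsection{Lemma 3 and proof}

\begin{lemma}\label{lem:oracle}
Suppose that Assumption \ref{A1} holds, that $\|g_0\|_\infty\le M$, and that the design has order $k$. Let $\cG$ be a finite class bounded by $M+1$, containing some $g^*$ with $\|g^*-g_0\|_\infty\le\epsilon'$. Suppose that $b(\cG)$ has type $(\tau,w)$ on each cell of a partition of $[0,1]^r$ into $J$ cells. Then \eqref{eq:ghat} satisfies
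\[
\E\|\hat g-g_0\|_N^2\le C\Big\{\epsilon'^2+\frac{\log(2|\cG|)}{n_A}+e^{2\tau/k}\,\frac{Jkw}{n}\Big\}.
\]
\end{lemma}

\begin{proof}
The expected criterion is $\bar\ell(g)=P_N\{b'(g_0)g-b(g)\}$. The bounds on $b''$ give $\bar\ell(g_0)-\bar\ell(g)\asymp\|g-g_0\|_N^2$. Write $\mathbb A^\circ f=\mathbb Af-P_N\{b'(g_0)f\}$. From $\ell^*(\hat g)\ge\ell^*(g^*)$ we obtain
\begin{equation}\label{eq:basic}
c\|\hat g-g_0\|_N^2\le C\epsilon'^2+|\mathbb A^\circ(\hat g-g^*)|+|\xi\{b(\hat g)-b(g^*)\}| .
\end{equation}

Let $a^2=\log(2|\cG|)/n_A$ and $V_A=\max_{g\in\cG}|\mathbb A^\circ(g-g^*)|/(\|g-g^*\|_N+a)$. Each ratio is the absolute value of a centred sum of independent terms bounded by $C/(n_Aa)$, with variance at most $C/n_A$. Bernstein's inequality and a union bound give $\E V_A^2\le Ca^2$.

For each cell $Q$, let
\[
V_Q=\max_{f\in b(\cG)-b(g^*)}\frac{|\xi(f1_Q)|}{\|f1_Q\|_N+\sqrt{k/n}} .
\]
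The functions $f1_Q$ form a bounded class of type $(\tau,w+1)$. By \eqref{eq:order}, each ratio has $L^k$ norm at most $C\sqrt{k/n}$. Lemma~\ref{lem:type}(iv) gives $\E V_Q^2\le Ce^{2\tau/k}kw/n$. Summing over the cells and using Cauchy--Schwarz,
\[
|\xi(f)|\le\Big(\sum_QV_Q^2\Big)^{1/2}\big(\|f\|_N+\sqrt{Jk/n}\big)
\qquad\text{for all }f\in b(\cG)-b(g^*).
\]
Insert both bounds into \eqref{eq:basic} and use that $b$ is Lipschitz. Solving the quadratic inequality gives
\[
\|\hat g-g_0\|_N^2\le C\Big(\epsilon'^2+a^2+V_A^2+Jk/n+\sum_QV_Q^2\Big).
\]
Take expectations.
\end{proof}

\subsection{Lemma 4 and proof}

The lower bounds use a design that draws a second, fictitious population and samples symmetrically between it and the true one. Put $\nu=n/N$ and $G(z)=-\log\{1+(1+\rho)z\}$ for $|z|\le1/4$. Since $1/b'(g)=\rho+e^{-g}$,
\begin{equation}\label{eq:G}
b'\{G(z)\}=b'(0)/(1+z).
\end{equation}

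\begin{lemma}\label{lem:lower}
Suppose that $D\to\infty$ and $D(\rho+\nu)\to0$. Let $x^0$ and $x_j^\pm$, $1\le j\le D$, be distinct points of $[0,1]^r$. Let $s=(s_1,\dots,s_D)$ have pairwise independent coordinates, with a fixed nondegenerate common law $\lambda$ on $[-1,1]$. Let $0<\eta\le1/4$ and $a:=(n\eta^2/D)^{1/2}\le1/5$. Suppose that for every possible $s$ there is $g_s\in\cH$ with
\[
g_s(x_j^\pm)=G(\pm\eta s_j),\qquad g_s(x^0)=0 .
\]
Then there are populations and designs indexed by $s$, with $\pi_i^B=\nu$ and $\pi_{ii'}^B=\nu^2$, such that every estimator satisfies
\[
\sup_s\ \Pr\nolimits_s\big(\|\hat g-g_s\|_N\ge c\eta\big)\ge\tfrac12-o(1),
\]
where $c>0$ depends only on $\lambda$. These designs have order two. They have order $k$, with an absolute constant $\Lambda$, if $\lambda$ is uniform on $\{-1,1\}$ and
\begin{equation}\label{eq:chaos}
a\Big\|\sum_js_jv_j\Big\|_{L^i}\le\sqrt i\,\|v\|_2\qquad\text{for all }v\in\R^D\text{ and even }i\le k .
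\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the populations.}
Let $N_0=\lfloor N/(2D)\rfloor$, which tends to infinity. Place $N_j^\pm=N_0\pm\lfloor N_0\eta s_j\rfloor$ units at $x_j^\pm$ and the other $N-2DN_0$ units at $x^0$. Set $y_i=0$.

The total variation distance from $\mathrm{Bin}(m,\pi)$ to $\mathrm{Poi}(m\pi)$ is at most $\pi$ \cite{BH}. That between two Poisson laws is at most the difference of their means. By \eqref{eq:G}, the count of $S_A$ at each $x_j^\pm$ is therefore within $C\rho$ of $\mathrm{Poi}\{\rho b'(0)N_0\}$. This law does not depend on $s$.

\emph{Step 2: a symmetric coupling.}
For $u\in[-1,1]$, let $P_u$ be the mass function of two independent Poisson variables with means $\nu N_0(1\pm\eta u)$. Put $\bar P=\int P_u\,d\lambda(u)$. The formula for the $\chi^2$ divergence of Poisson laws gives
\[
\chi^2(P_u\|P_{u'})=\exp\Big\{\frac{2\nu N_0\eta^2(u-u')^2}{1-\eta^2u'^2}\Big\}-1\le\chi:=e^{5a^2}-1\le\tfrac14 .
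\]
By convexity, $\chi^2(P_u\|\bar P)\le\chi$ as well. Cauchy--Schwarz then shows that
\[
\Gamma(u,u')=\sum_z\frac{P_u(z)P_{u'}(z)}{\bar P(z)}-1
\]
satisfies $|\Gamma|\le\chi$. Also $\int\Gamma(u,u')\,d\lambda(u')=0$.

For each $z$ the function $u\mapsto P_u(z)$ is log-concave, so $P_u\ge P_*:=\min(P_1,P_{-1})$. The total mass of $P_*$ is at least $1-\sqrt\chi/2\ge3/4$. Hence $W=P_*^2/\bar P$ has total mass $|W|\ge(3/4)^2>1/2$, again by Cauchy--Schwarz. Define
\[
Q_{u,u'}=\frac{P_uP_{u'}}{\bar P}-\Gamma(u,u')\frac W{|W|}.
\]
This is nonnegative because $P_uP_{u'}/\bar P\ge W$, and its total mass is one. Moreover,
\begin{equation}\label{eq:coupling}
Q_{u,u'}=Q_{u',u},\qquad \int Q_{u,u'}\,d\lambda(u')=P_u .
\end{equation}

\emph{Step 3: the designs.}
For the population $s$, draw an independent copy $s'$ of the random vector. Then treat the blocks $\{x_j^+,x_j^-\}$ independently, as follows. Draw $Z_j\sim Q_{s_j,s'_j}$. Pass $Z_j$ through the Markov kernel of a maximal coupling of $P_{s_j}$ with $\mathrm{Bin}(N_j^+,\nu)\otimes\mathrm{Bin}(N_j^-,\nu)$. Take simple random samples of the resulting sizes at $x_j^+$ and $x_j^-$. At $x^0$, use Bernoulli sampling with probability $\nu$.

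By \eqref{eq:coupling}, the sample in each block is marginally an exact Bernoulli sample. The samples in two different blocks are independent, because $s'$ is pairwise independent. This gives the stated inclusion probabilities. It also gives $\Var\xi(u)\le\|u\|_N^2/n$, and so order two.

\emph{Step 4: the lower bound.}
Now let $s$ be random as well. The kernel changes $Z_j$ with probability at most $C\nu$. Up to total variation $CD(\rho+\nu)\to0$, jointly with $(s,s')$, the data thus consist of the $Z_j$ and of counts that are independent of $(s,s',Z)$. In this idealized law, exchanging $s$ and $s'$ changes nothing, by \eqref{eq:coupling}.

Let $\|f\|_*^2=(2D)^{-1}\sum_j\{f(x_j^+)^2+f(x_j^-)^2\}$. Eventually $\|f\|_N\ge\|f\|_*/2$ for all the populations. Since $|G'|\ge2/3$, Chebyshev's inequality applied to $D^{-1}\sum_j(s_j-s'_j)^2$ shows that $\|g_s-g_{s'}\|_*\ge4c\eta$ with probability $1-o(1)$. On this event, $\hat g$ is at $\|\cdot\|_*$-distance at least $2c\eta$ from $g_s$ or from $g_{s'}$. The two possibilities are equally likely in the idealized law. This proves the bound.

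\emph{Step 5: higher order.}
Let $\lambda$ be uniform on $\{-1,1\}$. For $u,u'=\pm1$ we have $P_u\le2\bar P$ and $W\le P_u$. Hence
\[
Q_{u,u'}\le3P_u,\qquad \chi^2(Q_{u,u'}\|P_u)^{1/2}\le\sqrt{2\chi}+2\chi\le Ca .
\]
Markov kernels preserve both bounds. They therefore hold between the law of the sample in block $j$ given $s'$ and its law under Bernoulli sampling, which we mark by a subscript $0$.

Now fix a vector $u\in\R^N$, and write $\xi(u)=\sum_j\xi_j$ as a sum over the blocks, including the block at $x^0$. Since $\E\xi_j=0$, we have $\E(\xi_j\mid s')=s'_j\mu_j$ for some constants $\mu_j$, with no contribution from $x^0$. The $\chi^2$ bound gives $\mu_j^2\le Ca^2\Var_0\xi_j$, and $\sum_j\Var_0\xi_j\le\|u\|_N^2/n$. By \eqref{eq:chaos},
\[
\|\E\{\xi(u)\mid s'\}\|_{L^i}\le C\sqrt{i/n}\,\|u\|_N\qquad\text{for even }i\le k .
\]

Let $\tilde\xi_j$ be a conditionally independent copy of $\xi_j$. Jensen's inequality and the density bound give
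\[
\E\big(e^{z(\xi_j-s'_j\mu_j)}\mid s'\big)\le\E\{\cosh z(\xi_j-\tilde\xi_j)\mid s'\}
\le1+9\{\E_0\cosh z(\xi_j-\tilde\xi_j)-1\}\le\big\{\E_0e^{z(\xi_j-\tilde\xi_j)}\big\}^9 .
\]
For $|z|\le n/\|u\|_\infty$, the product of the right sides over all blocks is at most
\[
\prod_{i=1}^N\big[1+2\nu\{\cosh(zu_i/n)-1\}\big]^9\le\exp\big(18z^2\|u\|_N^2/n\big).
\]
This Bernstein bound implies \eqref{eq:order} at all orders for $\xi(u)-\E\{\xi(u)\mid s'\}$, with an absolute constant. Adding the two parts completes the proof.
\end{proof}

\subsection{Lemma 5 and proof}

\begin{lemma}\label{lem:correct}
Let $p<2$ and $n_1^{-1/(2+p)}\le\zeta\le1$. Run Algorithm 1, with a fixed $\hat m$, on independent draws from a law $P_A$. For each $z\ge1$, with probability at least $1-e^{-z}$,
\begin{gather*}
\sup\big\{|P_Af(y-\hat a)|:f\in\mathcal W,\ P_Af^2\le\zeta^2\big\}\le Cz\,\zeta^{1-p/2}n_1^{-1/2},\\
P_A(y-\hat a)^2\le P_A(y-\hat m)^2+Cz\,n_1^{-1/2}.
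\end{gather*}
\end{lemma}

\begin{proof}
The choice of the $\lambda_h$ ensures $|Z_s(h)|\le1/2$, so all $W_s(h)$ are positive. At step $s$ their sum changes by
\[
\lambda_*W_{s-1}(*)\{v_s(X_s)-a_s(X_s)\}\{Y_s-a_s(X_s)\}\le0,
\]
because $a_s$ is the projection of $v_s$ on $[-1,1]$. The initial sum is at most one. Therefore $\prod_s\{1+Z_s(h)\}\le1/\omega_h$ for every index $h$.

Let $\E_s$ denote expectation given the first $s-1$ draws. Since $(1+Z)^{-1}\le1-Z+2Z^2$ for $|Z|\le1/2$, the variable
\[
M(h)=\prod_s\frac{\exp[\E_s\{Z_s(h)-2Z_s(h)^2\}]}{1+Z_s(h)}
\]
has expectation at most one. With probability at least $1-e^{-z}$ we thus have $\sum_h\omega_hM(h)\le e^z$. On that event, for all indices $h$,
\begin{equation}\label{eq:regret}
\sum_s\E_s\{Z_s(h)-2Z_s(h)^2\}\le z+2\log(1/\omega_h).
\end{equation}

For $h\in\mathcal D_l$, \eqref{eq:entropy} gives $\log(1/\omega_h)\le C\zeta_l^{-p}$. If $P_Ah^2\le9\zeta_l^2$, dividing \eqref{eq:regret} by $n_1\lambda_h$ yields
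\[
P_Ah(y-\hat a)\le8\lambda_hP_Ah^2+\frac{Cz\,\zeta_l^{-p}}{n_1\lambda_h}\le Cz\,\zeta_l^{1-p/2}n_1^{-1/2}.
\]
Every $f\in\mathcal W$ with $P_Af^2\le\zeta^2$ is a sum of one such $h$ from each level, plus a remainder bounded by $2n_1^{-1/p}\le2\zeta^{1-p/2}n_1^{-1/2}$. The resulting series is geometric because $p<2$. As $\mathcal W=-\mathcal W$, the first claim follows.

For the index $*$, \eqref{eq:regret} gives $n_1^{-1}\sum_sP_A(\hat m-a_s)(y-a_s)\le Cz\,n_1^{-1/2}$. The second claim follows from the inequality $(y-a)^2-(y-\hat m)^2\le2(\hat m-a)(y-a)$ and convexity.
\end{proof}

\subsection{Proof of Theorem 1}

\emph{Part (a).}
A design of order $k$ has every lower order. Replacing $k$ if necessary by the largest even integer not exceeding $k_*$, we may assume that $k\le k_*$. Put $\epsilon=\epsilon_{n,k}$ and $\delta=\epsilon^{1/\gamma}$, so that $\log(1/\epsilon)\asymp\log n$. The quantity $k\delta^p$ increases with $k$ and equals one at $k=k_*$. Hence
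\[
\kappa_0:=\max(1,k/\log n)\le\delta^{-p}.
\]
Use cubes of side $\ell=1/\lfloor(\kappa_0\delta^p)^{-1/t}\rfloor$. Then $\kappa_0\le\kappa\le2^t\kappa_0$ and $J\le(\kappa_0\delta^p)^{-r/t}$.

Build $\cG$ as in Section~\ref{sec:score} from the classes of Lemma~\ref{lem:approx}. For large $n$ its members are well defined and bounded by $M+1$. By \eqref{eq:entropy}, Lemma~\ref{lem:oracle} applies with
\[
\epsilon'\le n_A^{-1/(2+p)}+(\log n)^C\epsilon,\quad
\log(2|\cG|)\le Cn_A^{p/(2+p)},\quad
\tau\le C\kappa_0\log n,\quad
w\le(\log n)^C(\delta/\epsilon)^p .
\]
We have $e^{2\tau/k}\le Cn^{C/k}$. Since $p+p(r/t-1)/\gamma=r_*/\gamma$,
\[
\frac{Jkw}{n}\le(\log n)^C\,\frac{k^{1-r/t}\,\delta^{-p(r/t-1)}\epsilon^{-p}}{n}
=(\log n)^C\,\frac{\epsilon^{-r_*/\gamma}}{nk^{r/t-1}}=(\log n)^C\epsilon^2 .
\]
As $1/(2+p)=\gamma/(2\gamma+t)$, this proves (a).

\emph{Part (b).}
We realize products of independent sign tables, as in tabulation hashing, inside the model \eqref{eq:sub}. Let $\psi:\R^t\to[0,1]$ be smooth, equal to one on $[-1/4,1/4]^t$, and supported in $(-1/2,1/2)^t$. For an integer $K$ and $j\in\{1,\dots,K\}^t$, put
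\[
c_{K,j}=(j-\tfrac12\mathbf 1)/K,\qquad \psi_{K,j}(z)=\psi\{K(z-c_{K,j})\}.
\]
For a small constant $c_1>0$ and large $K$, set
\[
K_1=\lceil c_1K^{1/\gamma}\rceil,\qquad \Delta=1/(4dK),\qquad \eta=c_1K^{-\gamma}.
\]
Take independent uniform signs $\sigma_1(j)$ for $j\in\{1,\dots,K\}^t$, and $\sigma_l(j)$ for $2\le l\le d$ and $j\in\{1,\dots,K_1\}^t$. Define
\[
h_l=\Delta\sum_j\frac{1-\sigma_l(j)}2\,\psi_{K_1,j},\qquad
h(z)=G\Big\{\eta\cos(\pi z_1/\Delta)\sum_j\sigma_1(j)\psi_{K,j}(z)\Big\}.
\]
Their derivatives of each fixed order $i$ are $O(\Delta K_1^i)$ and $O(\eta K^i)$, respectively. So they lie in $\mathcal C_t^\gamma(M_0)$ if $c_1$ is small and $K$ is large.

For $j=(j_1,\dots,j_d)$, let
\[
x_j^+=(c_{K,j_1},c_{K_1,j_2},\dots,c_{K_1,j_d}),\qquad s_j=\prod_{l=1}^d\sigma_l(j_l).
\]
Obtain $x_j^-$ by adding $\Delta$ to the first coordinate of $x_j^+$, and let $x^0=0$. The cosine equals one at $c_{K,j_1}$, and each shift by $\Delta$ reverses its sign. At $x_j^\pm$ the total shift is at most $d\Delta=1/(4K)$, so the argument of $h$ stays where $\psi_{K,j_1}=1$. The function \eqref{eq:sub} thus equals $G(\pm\eta s_j)$ at $x_j^\pm$. It vanishes at $x^0$.

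The $s_j$ are pairwise independent uniform signs, and their number is $D=K^tK_1^{r-t}\asymp K^{r_*}$. Bonami's inequality for multilinear polynomials of degree $d$ in independent signs \cite{Bon} gives $\|\sum_js_jv_j\|_{L^i}\le i^{d/2}\|v\|_2$ for $i\ge2$. Hence both $a\le1/5$ and \eqref{eq:chaos} hold once
\[
n\eta^2k^{d-1}/D\le1/25 .
\]
This is achieved by $K=\lceil C(nk^{d-1})^{1/(2\gamma+r_*)}\rceil$. If $k\le k_*$, then $\eta\asymp\epsilon_{n,k}$. Also $D=o(nk^{d-1})$, so $D(\rho+\nu)\to0$ by the condition on $N$. Lemma~\ref{lem:lower} gives the lower bound $c\,\epsilon_{n,k}$.

If $k>k_*$, set $h_2=\dots=h_d=0$ and use the same construction in the first block only, with the other coordinates zero. Now $D=K^t$ and the $s_j$ are independent, so \eqref{eq:chaos} holds at all orders as soon as $a\le1/5$. Taking $K=\lceil Cn^{1/(2\gamma+t)}\rceil$ gives $D=o(n)$ and the bound $c\,n^{-\gamma/(2\gamma+t)}$.

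For the term in $n_A$, use these one-block functions with $K=\lceil Cn_A^{1/(2\gamma+t)}\rceil$. This time put $N_0$ units at every $x_j^\pm$, whatever $s$ is, and draw $S_B$ by Bernoulli sampling. Any two of the resulting laws have Kullback--Leibler divergence $O(n_A\eta^2)$, which is an arbitrarily small multiple of $D$ when $C$ is large. By the Varshamov--Gilbert bound there are at least $2^{D/8}$ sign vectors at mutual Hamming distance at least $D/8$. The corresponding functions are $c\eta$-separated in $\|\cdot\|_N$. Fano's inequality \cite[Chapter 2]{Tsy} gives an error of at least $c\,n_A^{-\gamma/(2\gamma+t)}$ with probability at least $1/2$. Taking the larger of the two lower bounds proves (b).\qed

\subsection{Proof of Theorem 2}

Since all $\gamma_i\ge\gamma\ge1$, the chain rule places $b(\cH)$ in a H\"older ball of smoothness $\gamma$ on $[0,1]^r$. It therefore lies within $C\epsilon$ of a linear space of piecewise polynomials of dimension $w\le C\epsilon^{-r/\gamma}$. This space has type $(0,w)$. Build $\cG$ from it with $J=1$ and $\epsilon=n^{-\gamma/(2\gamma+r)}$. Lemma~\ref{lem:oracle} with $k=2$ gives the upper bound.

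For the lower bound, let $j$ range over the vectors in $\{1,\dots,K\}^r$ whose coordinates have greatest common divisor one. At most $\sum_{l\ge2}(K/l)^r\le(\pi^2/6-1)K^r$ vectors are excluded, so $D\asymp K^r$. Put $x^0=\frac12\mathbf1$ and $x_j^\pm=x^0\pm j/(2K)$. For $\theta$ uniform on $[0,1]^r$, define
\[
g(x)=G\big[\eta\sin\{4\pi K\theta^\top(x-x^0)\}\big],\qquad
s_j=\sin(2\pi\theta^\top j),\qquad \eta=c_1K^{-\gamma}.
\]
For small $c_1$, Assumption \ref{B3} gives $g\in\cH$. Moreover $g(x_j^\pm)=G(\pm\eta s_j)$ and $g(x^0)=0$.

Two distinct indices $j,j'$ are linearly independent. All nontrivial Fourier coefficients of the law of $(\theta^\top j,\theta^\top j')$ modulo one therefore vanish, and this pair is uniform on the torus. So the $s_j$ are pairwise independent, with a fixed nondegenerate law. Take $K=\lceil Cn^{1/(2\gamma+r)}\rceil$. Then $a\le1/5$ and $D=o(n)$, and Lemma~\ref{lem:lower} applies.\qed

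\subsection{Proof of Theorem 3}

Let $P_A$ be the law of $(x,y)$ given participation. Its density with respect to $P$ depends only on $x$ and lies between two positive constants. Given the index sets $S_1$ and $S_2$, the observations in them are independent with law $P_A$. With probability tending to one, $n_1\asymp\alpha n_A$ and $|S_2|\asymp n_A$, and hence $n_1\ge\zeta^{-2-p}$.

\emph{Part (a).}
Apply Theorem~\ref{thm:two} given the population, and use $\|\tilde g-\hat g\|_\infty\le Cn^{-\gamma/(2\gamma+r)}$. This gives $\|\tilde g-g_0\|_N=O_p\{(n_A\wedge n)^{-c}\}$. By \eqref{eq:entropy} and $p<2$, we have $\sup_{g\in\cH}|(P_N-P)(g-g_0)^2|=O_p(N^{-1/2})$. As $\zeta$ is a fixed negative power of $\log(n_A\wedge n)$, the function $\tilde f=e^{-\tilde g}-e^{-g_0}$ belongs to
\[
\mathcal W(\zeta)=\{f\in\mathcal W:P_Af^2\le\zeta^2\}
\]
with probability tending to one.

We have $1/\tilde\pi_i=(1/\pi_i^A-\alpha)/(1-\alpha)$ and $1/\pi_i^A=1+e^{-g_0(x_i)}/\rho$. Since $\mu_y=P_N\hat a+P_Ne$, the remainder in \eqref{eq:expansion} is exactly
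\begin{equation}\label{eq:rem}
\frac1{(1-\alpha)n_A}\sum_{i\in S_2}\tilde f(x_i)\{y_i-\hat a(x_i)\}.
\end{equation}
Lemma~\ref{lem:correct}, applied given the first half of $S_1$, shows that
\[
\sup_{f\in\mathcal W(\zeta)}|P_Af(y-\hat a)|=O_p\{\alpha^2(\alpha n_A)^{-1/2}\}=o_p(n_A^{-1/2}).
\]
Given the training data, the class $\{f(y-\hat a):f\in\mathcal W(\zeta)\}$ is fixed and bounded. Its $L^2(P_A)$ radius is at most $2\zeta$, and its bracketing entropy is $O(\epsilon^{-p})$. By \cite[Lemma 3.4.2]{VW}, the expected supremum of its normalized empirical process on $S_2$ is at most
\[
C\zeta^{1-p/2}\big(1+\zeta^{-1-p/2}|S_2|^{-1/2}\big),
\]
which tends to zero. These two bounds are uniform in $f$, so they apply to $\tilde f$ however it depends on the samples. Thus \eqref{eq:rem} is $o_p(n_A^{-1/2})$.

Now condition on the population and the ordered training set, so that $\hat a$ is fixed. The two leading terms of \eqref{eq:expansion} are then independent and centred. The first has variance $O(1/n)$, by \eqref{eq:order}. The second is a sum of independent terms bounded by $C/n_A$, with variance
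\[
v_A=N^{-2}\sum_{i\notin S_1}(1/\tilde\pi_i-1)e_i^2\le C/n_A .
\]
This proves (a).

\emph{Part (b).}
Keep the same conditioning. Condition \ref{D1} holds along every sequence, so it holds uniformly in $u$, and it applies to $u=\hat a$. Lindeberg's theorem applies to $\sqrt{n_A}$ times the second term. By independence and the lower bound on $v$, we get $(\hat\mu-\mu_y)/\sqrt v\to N(0,1)$ in law.

With $\tilde\pi_i$ in place of $\hat\pi_i$, the second part of $\hat v$ has conditional mean $v_A$ and conditional variance $O(n_A^{-3})$. Substituting $\hat\pi_i$ changes it by at most $Cn_A^{-2}\sum_{i\in S_2}|\tilde f(x_i)|$. This is $o_p(1/n_A)$, by the uniform law of large numbers over $\{|f|:f\in\mathcal W\}$. Together with Condition \ref{D1}, these bounds give $\hat v/v\to1$ in probability.

\emph{Part (c).}
By Assumption \ref{A1}, $m_0$ is also the regression function under $P_A$. The second bound of Lemma~\ref{lem:correct} therefore gives $P(\hat a-m_0)^2\to0$ in probability. Given the training data, each unit outside $S_1$ has density at most $1/(1-\alpha)$ with respect to $P$. Also $|S_1|/N=O_p(\alpha)$. Hence $\|\hat a-m_0\|_N\to0$ in probability. By their conditional variances, replacing $\hat a$ with $m_0$ changes the leading terms of \eqref{eq:expansion} by $o_p(n^{-1/2}+n_A^{-1/2})$.

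After this replacement, their sum differs from the error of the oracle estimator by $N^{-1}\sum_iU_i\{y_i-m_0(x_i)\}$, where
\[
U_i=I(i\in S_1)+I(i\in S_2)/\tilde\pi_i-I(i\in S_A)/\pi_i^A .
\]
Given the population, the $U_i$ are independent and centred, with $\E U_i^2\le\alpha/\{(1-\alpha)\pi_i^A\}$. The difference is therefore $O_p\{(\alpha/n_A)^{1/2}\}=o_p(n_A^{-1/2})$.\qed

\end{document}
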